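Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# A DIRECT PROOF OF POLYAK'S THEOREM ON THE METHOD OF SUPPORTING VECTORS

**Abstract.** We give a short direct proof that Polyak's method has a feasible minimizing subsequence. The hypotheses are the original ones: continuous quasiconvex objective and constraint functionals on a Hilbert space, an interior point condition, and step lengths that tend to zero and have infinite sum.

Minimization along supporting vectors goes back to N. Z. Shor ⁽¹⁾, and step lengths with divergent sum to Yu. M. Ermoliev ⁽²⁾ and B. T. Polyak ⁽³⁾. Polyak proved convergence for constrained quasiconvex problems in Hilbert space. He inscribed a ball in a level set, supposed that the iterates avoid this set, and summed the resulting decreases of the squared distance to reach a contradiction. K. C. Kiwiel ⁽⁴⁾ later treated semicontinuous objectives. Recent treatments ⁽⁵, ⁶⁾ also sum the distance inequalities, and then pass to weighted averages.

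This note proves the main theorem of ⁽³⁾ from one inequality, written for a single step. The idea is to add to the squared distance the logarithm of the sum of the step lengths. The resulting sequence tends to infinity, so it increases infinitely often, and every late increase marks a feasible iterate with a good value of the objective.

Let $f,g$ be real functionals on a real Hilbert space $E$. We minimize $f$ over $Q=Q_1\cap Q_2$, where $Q_1=\{x:g(x)\le 0\}$. Write $Q_1^0$ for the interior of $Q_1$, $P$ for the projection onto $Q_2$, and $f^*=\inf_Q f\ge-\infty$. Starting from any $x^0\in E$, the method forms

$$x^{n+1}=P(x^n+\lambda_ne^n),\qquad \|e^n\|=1,\quad\lambda_n\ge0. \tag{1}$$

The step $\lambda_ne^n$ is any vector supporting\* at $x^n$ the set

$$R_n=\begin{cases}\{x:f(x)\le f(x^n)\},&x^n\in Q_1,\\ \{x:g(x)\le g(x^n)\},&x^n\notin Q_1,\end{cases}$$

and the step lengths satisfy

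$$\lambda_n\to0,\qquad \sigma_n=\lambda_0+\dots+\lambda_{n-1}\to\infty. \tag{2}$$

**Theorem 1** (Polyak). *Suppose that $f$ and $g$ are continuous and quasiconvex, $Q_2$ is convex and closed, and $Q_1^0\cap Q_2\ne\emptyset$. Then every infinite sequence generated by (1), (2) has a subsequence in $Q$ along which $f$ tends to $f^*$.*

**Proof.** Fix $z\in Q_1^0\cap Q_2$ and, once $\sigma_n>0$, put

$$a_n=\|x^n-z\|^2+\ln\sigma_n,\qquad y^n=z-\tfrac12\left(\lambda_n+1/\sigma_n\right)e^n .$$

By (2), $a_n\to\infty$ and $y^n\to z$. Hence for infinitely many $n\ge1$ we have both $a_{n+1}>a_n$ and $y^n\in Q_1$. For these $n$, since projection does not increase the distance to $z$ and $\ln(1+t)\le t$,

$$0<a_{n+1}-a_n\le 2(\lambda_ne^n,\,x^n-z)+\lambda_n^2+\lambda_n/\sigma_n=2(\lambda_ne^n,\,x^n-y^n). \tag{3}$$

Thus $y^n\notin R_n$. This forces $x^n\in Q_1$, for otherwise $R_n\supset Q_1\ni y^n$. Consequently

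$$x^n\in Q,\qquad f(x^n)\le f(y^n). \tag{4}$$

As $f(y^n)\to f(z)$, the lower limit $\ell$ of $f(x^n)$ over the feasible iterates satisfies $\ell\le f(z)$.

This holds for every $z\in Q_1^0\cap Q_2$, and such points are dense in $Q$ by convexity\*\*. Continuity of $f$ gives $\ell\le f^*$, so $\ell=f^*$. ∎

The expansion of the square in (3) comes from ⁽³⁾. So does the idea of testing the supporting inequality at a point displaced from $z$ along $e^n$, which also appears in Lemma 1 of ⁽⁶⁾. The logarithm is borrowed from the classical Abel–Dini theory of divergent series ⁽⁷⁾. What I have not found in earlier proofs is the selection of iterates by the condition $a_{n+1}>a_n$.

This selection dispenses with the auxiliary level set, the inscribed ball, the separate estimate of the scalar product through its radius, the summation leading to a contradiction, and the repetition of the argument over a sequence of levels. The original proof was already short, and the saving lies in these steps, not in a new distance estimate.

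Since the points $y^n$ are explicit, a bound follows at once under further assumptions.

**Theorem 2.** *In the setting of Theorem 1, let the minimum be attained at a point $x^*\in Q_1^0\cap Q_2$, and let $f(y)\le f^*+L\|y-x^*\|$ for all $y$ near $x^*$. Then for infinitely many $n$*

$$x^n\in Q,\qquad f(x^n)-f^*\le\tfrac L2\left(\lambda_n+1/\sigma_n\right).$$

**Proof.** Take $z=x^*$ in (4). ∎

For $\lambda_n=(n+1)^{-1/2}$ we have $\sigma_n\ge\sqrt n$, so the bound is at most $L/\sqrt n$. The theorem does not say which indices satisfy it. The second theorem of ⁽³⁾, stated there without proof, concerns the whole sequence under extra hypotheses and is not treated here.

Let us turn to the existence of the steps. If $f$ has a flat piece, $R_n$ may have no nonzero supporting vector, even when $x^n$ is not a solution. An example is $f(x)=\min(|x|,1)$ on the line, with $x^n=2$. The known remedy is to use strict level sets ⁽⁴, ⁸⁾, and it costs nothing here. The proof used only the inclusions

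$$R_n\supset\{x:f(x)<f(x^n)\}\ \text{ if }x^n\in Q_1,\qquad R_n\supset Q_1\ \text{ if }x^n\notin Q_1. \tag{5}$$

Both theorems therefore hold for any sets $R_n$ satisfying (5). The two sets on the right are convex and do not contain $x^n$; the first is open and the second is closed. If they are taken as $R_n$, the separation theorem supplies a supporting unit vector at every step (any unit vector will do for the empty set).

## 1. Systems of inequalities

Let $g=\max(g_1,\dots,g_m)$, with each $g_i$ continuous and quasiconvex, and keep the other hypotheses of Theorem 1. If $g_j(x^n)>0$, the set $\{x:g_j(x)\le g_j(x^n)\}$ contains $Q_1$. By (5), the step may support this set for any violated constraint $j$, not only the most violated one. In particular, a process made of such steps cannot remain outside $Q_1$ forever, as Theorem 1 with $f\equiv0$ shows. For the most violated constraint, this finite termination was noted in ⁽³⁾.

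## 2. Uniform approximation

Let $b,\varphi_1,\dots,\varphi_m$ be continuous functions on a compact set $T$, with the $\varphi_i$ linearly independent. Take $Q_1=Q_2=\mathbb R^m$ and

$$f(x)=\max_{t\in T}\Big|b(t)-\sum_{i=1}^m x_i\varphi_i(t)\Big|.$$

This function is convex and tends to infinity with $\|x\|$, so it attains its minimum. It has Lipschitz constant $L=\max_{t\in T}\big(\sum_i\varphi_i^2(t)\big)^{1/2}$. By Theorem 2, every infinite run with $\lambda_n=(n+1)^{-1/2}$ satisfies $f(x^n)-f^*\le L/\sqrt n$ for infinitely many $n$, whatever the starting point.

---

\* We say that $c$ supports $R$ at $x$ when $(c,y-x)\ge0$ for every $y\in R$.

\*\* Let $x\in Q$, $z\in Q_1^0\cap Q_2$ and $0<t\le1$. The point $(1-t)x+tz$ belongs to $Q_2$ and to $(1-t)x+tQ_1^0$, which is an open subset of the convex set $Q_1$. It tends to $x$ as $t\to0$.
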